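# The Worst-Case Cost of Window-Averaged Queue-State Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Backpressure-type resource allocation with step size $\mu$ loses at most $\mu B^2/2$ in utility, where $B$ bounds the queue increments. If the scheduler uses a window average of the queue lengths, the standard bound grows linearly with the mean lag of the window. This paper asks which windows really incur a penalty. The loss is measured in the worst case over all strictly feasible systems with i.i.d. states, bounded rewards and increments, and any number of queues. Windows are nonnegative, with a positive newest weight and a finite mean lag. It is shown that no window improves on $\mu B^2/2$, and that a window retains this value if and only if its weights are proportional to a renewal sequence. Such windows also retain the classical backlog bound, however long they are, but no nontrivial finite window is among them. For nonincreasing windows of length $L$ with newest weight at most $A/L$, the best loss is determined up to absolute constants. For fixed $A$, it has order $\mu B^2L$ if $A<2$, order $\mu B^2\sqrt L$ if $A=2$, and order $\mu B^2$ if $A>2$. Flat and linearly tapered windows lose a factor of order $L$, whereas a quadratic taper loses a factor below 3 at every length.

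**Index Terms**—Backpressure, cross-layer design, queue-state information, renewal sequences, stochastic optimization, window design.

## I. INTRODUCTION

A wireless scheduler can price its resources with the lengths of its queues [15]. With prices equal to $\mu$ times the backlogs, it achieves an $O(\mu)$ utility loss and an $O(1/\mu)$ backlog without knowing the channel statistics [13]. Marques *et al.* [12] tied the prices of a cellular system to queue lengths averaged over the last $L$ slots. This form of queue-state information (QSI) varies more slowly and is easier to feed back. Their loss bound grows with $L$, their simulations show no consistent trend in $L$, and they leave the dependence unresolved. They consider only equal weights. This raises a design question: *does the cost of averaging come from the length of the window or from its shape?*

Earlier work offers two kinds of answer. The first treats averaged QSI as outdated QSI and bounds the resulting error slot by slot [12], [13]. This applies to every window, but it multiplies the loss bound by a factor proportional to the mean lag. The second exploits particular recursive averages. Examples are running averages of subgradient iterates [4], [14], heavy-ball network control [11], and exponential averages mixed with the current iterate [5]. These analyses show that some averages are harmless. They do not characterize the harmless ones, and they do not cover windows of finite length.

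This paper studies the factor $\Gamma(w)$ by which a window $w$ multiplies the classical loss $\mu B^2/2$, in the worst case over the systems of Section II. For nonnegative windows with $w_0>0$ and finite mean lag, the contributions are the following.

1) $\Gamma(w)\ge1$, with equality exactly when $w/w_0$ is a renewal sequence (Proposition 1).
2) The flat window of [12] has $\Gamma=\Theta(L)$, and so does the linear taper. The quadratic taper has $\Gamma<3$, where the outdated-QSI bound gives order $L$ (Proposition 2).
3) Among nonincreasing windows of length $L$ with $w_0\le A/L$, the best $\Gamma$ is found up to absolute constants for all $L$ and $A$. It has a threshold at $A=2$, of width $L^{-1/2}$ (Proposition 3).
4) The same factors govern the backlog bound and the relation between mean queue lengths and Lagrange multipliers (Proposition 4).

The upper bounds hold for every system in the class, including the cellular system of [12] with bounded updates, and need no smoothness or curvature. The lower bounds are minimax statements. Their systems depend on $w$ and $\mu$, may have many queues, and have general finite sets of transmission modes. They therefore do not conflict with the better tradeoffs obtained under curvature assumptions by offsetting or learning the multipliers [2], [7].

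Several tools are borrowed. The convexity step in Lemma 1 is a Zames–Falb multiplier argument [16], and special cases of it underlie [4], [5], [14]. The sufficiency half of Proposition 1 is a short extension of those arguments. Renewal sequences are discrete analogues of the completely positive kernels of [3]. The Lyapunov functional in Lemma 1 is modeled on that of Levin and Nohel [10], who also found the linear kernel to be exceptional for a scalar delay equation. Building a convex function around a prescribed cycle is the method of [6], [9]. Lemma 2 adapts it so that the cycle is reached from empty queues and has a known utility loss. The new results are the necessity of the renewal condition, the length-free guarantees for finite windows, and the matching bounds around $A=2$.

Section II gives the model, and Section III defines $\Gamma$. Section IV states the results on utility, and Section V those on backlog. Section VI solves a single-user example, and Section VII concludes. The proofs are in the appendices.

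*Notation:* $\|\cdot\|$ is the Euclidean norm, $[\cdot]^+$ is the entrywise positive part, $\mathbf 1$ is the all-one vector, and $\mathbb 1_{\{\cdot\}}$ is an indicator.

## II. MODELING PRELIMINARIES

A *system* has finitely many actual or virtual queues. In slot $n\ge0$, the scheduler observes a state $\mathbf h[n]$, drawn from a fixed law independently of the past. It then picks an action $x[n]\in\mathcal X(\mathbf h[n])$. The action earns a reward $f[n]=f(\mathbf h[n],x[n])$ and produces an increment $\mathbf g[n]$. Given the past, the state, and the action, this increment has mean $\bar{\mathbf g}(\mathbf h[n],x[n])$. The queues follow

$$\mathbf q[n+1]=\big[\mathbf q[n]+\mathbf g[n]\big]^+,\qquad \mathbf q[n]=\mathbf 0\ \text{ for } n\le0. \tag{1}$$

Three assumptions are made throughout.

- **(A1)** Under every action, $\|\mathbf g[n]\|\le B$ and $f[n]\in[f_{\min},f_{\min}+F]$.
- **(A2)** Some randomized map from states to actions has $\mathbb E[\bar{\mathbf g}]\le-\epsilon\mathbf 1$, with $\epsilon>0$.
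- **(A3)** The maxima over actions below are attained by measurable selections.

Let $P^*$ be the supremum of $\mathbb E[f]$ over randomized maps with $\mathbb E[\bar{\mathbf g}]\le\mathbf 0$. The dual function is

$$D(\boldsymbol\lambda):=\mathbb E\Big[\max_{x\in\mathcal X(\mathbf h)}\{f(\mathbf h,x)-\boldsymbol\lambda^T\bar{\mathbf g}(\mathbf h,x)\}\Big].$$

It is convex and continuous. By (A2) and Lagrangian duality,

$$P^*=\min_{\boldsymbol\lambda\ge\mathbf 0}D(\boldsymbol\lambda),\qquad D(\boldsymbol\lambda)\ge f_{\min}+\epsilon\|\boldsymbol\lambda\|_1\quad(\boldsymbol\lambda\ge\mathbf 0). \tag{2}$$

In the cellular system of [12], an action lists the mean admitted rates, the channel shares, and the powers. The reward is the sum utility of the admitted rates. The entries of $\mathbf g$ are the violations of the flow, power, and minimum-rate constraints. By Jensen's inequality, lower bounds on the average reward also apply to the utility of the average rates.

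## III. PROBLEM FORMULATION

A *window* is a sequence $w=(w_k)_{k\ge0}$ with

$$w_k\ge0,\qquad w_0>0,\qquad \sum_kw_k=1,\qquad \ell:=\sum_kkw_k<\infty .$$

It has *length* $L$ if $w_k=0$ for $k\ge L$. Write $W(z):=\sum_kw_kz^k$. For a step size $\mu>0$, the allocation rule is

$$\boldsymbol\lambda[n]=\mu\sum_{k\ge0}w_k\mathbf q[n-k],\qquad x[n]\in\arg\max_{x}\{f(\mathbf h[n],x)-\boldsymbol\lambda[n]^T\bar{\mathbf g}(\mathbf h[n],x)\}. \tag{3}$$

The *loss factor* $\Gamma(w)$ is the smallest constant such that, for every system and every $\mu>0$,

$$\liminf_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\mathbb E f[n]\ \ge\ P^*-\Gamma(w)\,\frac{\mu B^2}{2}. \tag{4}$$

For $w_0=1$, the drift-plus-penalty theorem [13] gives $\Gamma\le1$. The outdated-QSI argument gives $\Gamma(w)\le1+2\ell$ in general. Both are special cases of Lemma 1.

For a nonincreasing window, $w_0$ measures the smoothing. Indeed,

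$$\boldsymbol\lambda[n]-\boldsymbol\lambda[n-1]=\mu w_0\mathbf q[n]-\mu\sum_{k\ge1}(w_{k-1}-w_k)\mathbf q[n-k].$$

Hence the mean price change per slot is at most $2w_0$ times the mean price, in the $\ell_1$ norm.

*Remark 1:* The recursion in [12] averages the increments and then projects:
$$\boldsymbol\lambda[n+1]=\Big[\boldsymbol\lambda[n]+\mu\sum_kw_k\mathbf g[n-k]\Big]^+ .$$
With zero initial data, it agrees with (3) until a projection acts. No projection acts in the constructions below, so all lower bounds on $\Gamma$ hold for both rules. The upper bounds are proved for (3), in which the prices are the averaged queue lengths in every slot.

## IV. THE COST OF A WINDOW

### A. Lossless Windows

Call $w$ a *renewal window* if there are numbers $c_i\ge0$ such that

$$w_k=w_0\sum_{i=1}^kc_iw_{k-i}\qquad\text{for all }k\ge1. \tag{5}$$

Equivalently, $w_k/w_0$ is the probability that a terminating renewal process started at 0 has a renewal at time $k$. If $1/W(z)=\sum_kv_kz^k$ as a formal series, then (5) forces $c_i=-v_i$. The condition is therefore $v_i\le0$ for all $i\ge1$.

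**Proposition 1:** *Every window satisfies $\Gamma(w)\ge1$, and $\Gamma(w)=1$ if and only if $w$ is a renewal window. More precisely:*

*i) If $w$ is a renewal window, then for every system and every $N\ge1$,*
$$\frac1N\sum_{n=0}^{N-1}\mathbb Ef[n]\ge P^*-\frac{\mu B^2}{2}-\frac{F\ell}{N}.$$

*ii) If $v_i>0$ for some $i\ge1$, then*
$$\Gamma(w)\ge1+\frac{w_0v_i}{8\sum_{k\le i}|v_k|}.$$

In this utility bound, the mean lag of a renewal window enters only the transient term. Kaluza's theorem [8] states that every positive log-convex sequence satisfies (5). Exponential windows, their mixtures with finite mean lag, and the power laws $w_k\propto(k+1)^{-p}$ with $p>2$ are therefore lossless.

If $c_i>0$ in (5), then $w_{ki}>0$ for every $k$. The only lossless window of finite length is thus $w_0=1$.

### B. Windows of Finite Length

Finite windows must pay something, and the next result shows that the amount depends on the shape. The weights below are given for $0\le k<L$.

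**Proposition 2:** *For every $L\ge2$:*

*i) the flat window $w_k=1/L$ has $4L/\pi^2\le\Gamma\le L$;*

*ii) the linear taper $w_k\propto L-k$ has $(L-1)/\pi^2\le\Gamma\le(2L+1)/3$;*

*iii) the quadratic taper $w_k\propto(L-k)(L-k+1)$ has $\Gamma<3$.*

The newest weights of these windows are $1/L$, $2/(L+1)$, and $3/(L+2)$. They provide the same smoothing up to a factor of 3, yet their losses differ by a factor of order $L$.

To locate the transition, take $A\ge1$ and define

$$\Gamma^*(L,A):=\inf\{\Gamma(w):\ w\text{ has length }L,\ \ A/L\ge w_0\ge w_1\ge\cdots\}.$$

**Proposition 3:** *For all $L\ge1$ and $A\ge1$, it holds that $10^{-6}\,\Phi\le\Gamma^*(L,A)\le200\,\Phi$, where*

$$\Phi:=\begin{cases}(2-A)L,& A\le2-L^{-1/2},\\[2pt] \sqrt L,& |A-2|\le L^{-1/2},\\[2pt] \max\{1,\ 1/(A-2)\},& A\ge2+L^{-1/2}.\end{cases} \tag{6}$$

For fixed $A$, a nonincreasing window can therefore have a length-free guarantee exactly when its newest sample may receive more than twice the uniform weight. The windows giving the upper bound are explicit: a plateau followed by a slightly convex ramp. The two absolute constants have not been optimized.

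The number 2 has a classical counterpart. A continuous positive-definite function supported on $[-1,1]$ has integral at most its value at the origin, with equality for the triangle [1]. A unit-mass profile on $[0,1]$ with a positive-definite even extension thus starts at height at least 2. This fact motivates the construction in Appendix D but is not used in the proof.

## V. QUEUE STABILITY AND DELAY ANALYSIS

The utility guarantees above do not come at the price of larger backlog bounds. Let $\bar{\mathbf q}_N:=N^{-1}\sum_{n=0}^{N-1}\mathbb E\mathbf q[n]$.

**Proposition 4:** *Take $\gamma=1$ for a renewal window, $\gamma=3$ for the quadratic taper, $\gamma=200\Phi$ for the windows constructed for Proposition 3, or $\gamma=1+2\ell$ for any window. Then, in every system,*

$$\limsup_{N\to\infty}\|\bar{\mathbf q}_N\|_1\le\frac{F/\mu+\gamma B^2/2}{\epsilon},\qquad \limsup_{N\to\infty}D(\mu\bar{\mathbf q}_N)\le P^*+\frac{\gamma\mu B^2}{2}. \tag{7}$$

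The first inequality gives strong stability, and hence feasibility of the long-run averages. For renewal windows, it is exactly the classical backlog bound.

Suppose that $D$ has a unique minimizer $\boldsymbol\lambda^*$ on the nonnegative orthant. By (2), the second inequality then forces the limit points of $\mu\bar{\mathbf q}_N$ to approach $\boldsymbol\lambda^*$ as $\mu\to0$. This convergence is uniform over all renewal windows and all quadratic tapers. The approximation $\bar{\mathbf q}\approx\boldsymbol\lambda^*/\mu$, which [12] combines with Little's law to estimate delays, therefore remains valid for these windows however fast they lengthen as $\mu\to0$.

## VI. AN EXACTLY SOLVABLE TEST CASE

The effect of the shape is already visible in one queue. A link offers one unit of service per slot. The flow controller admits $x\in[0,2]$ units and earns $f=x$. Thus $g=x-1$, $B=1$, and $P^*=1$. Rule (3) admits 2 units when $\lambda<1$ and none when $\lambda>1$.

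Use the flat window. Write $\operatorname{tri}(j):=j(j+1)/2$, and suppose that an integer $Q$ with $1\le Q\le L/2$ satisfies

$$\operatorname{tri}(Q-1)<L/\mu<\operatorname{tri}(Q).$$

Then the queue has period $L+Q$. In each period it runs through $0,1,\dots,Q,\dots,1,0$ and then stays empty. To verify this by induction, let $t$ be the position within a period.

- If $0\le t<Q$, the window sum is at most $\operatorname{tri}(t)+\operatorname{tri}(Q-1-t)\le\operatorname{tri}(Q-1)$. Traffic is admitted.
- If $Q\le t<L+Q$, the window contains the peak and one entire side of the triangle. Its sum is at least $\operatorname{tri}(Q)$, so traffic is refused.

The throughput is therefore $2Q/(L+Q)$, which behaves as $\sqrt{8/(\mu L)}$ for large $L$. For $\mu=10^{-2}$ and $L=10^4$, one has $Q=1414$, and the results are as follows.

| Window | Throughput |
|---|---|
| Flat, $L=10^4$ | $2828/11414\approx0.248$ |
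| Quadratic taper, $L=10^4$ | at least $0.985$ |
| Any renewal window | at least $0.995$ |

## VII. CONCLUSION

The worst-case cost of averaging QSI depends on the shape of the window, and length alone forces no cost. Renewal windows are exactly the lossless ones. For nonincreasing windows of length $L$, the best loss factor passes from order $L$, through order $\sqrt L$, to a constant as the allowed newest weight crosses $2/L$. Two questions remain open: whether nonmonotone windows have the same threshold, and which windows are lossless when the number of queues is fixed.

## APPENDIX A
## A GENERAL UPPER BOUND

**Lemma 1:** *Let $(c_k)$, $(m_k)$, and $(e_k)$, indexed by $k\ge1$, be nonnegative sequences. Assume that $\sum_kk(c_k+e_k)<\infty$, that $(m_k)$ is nonincreasing with finite support, and that*

$$\Big(1+\sum_kc_k(1-z^k)\Big)W(z)=1+\sum_k(m_k-e_k)(1-z^k). \tag{8}$$

*Put $\gamma:=1+m_1+\sum_km_k+2\sum_kke_k$. Then, in every system,*

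$$\frac1N\sum_{n=0}^{N-1}\mathbb Ef[n]\ge\frac1N\sum_{n=0}^{N-1}\mathbb ED(\boldsymbol\lambda[n])-\frac{\gamma\mu B^2}2-\frac FN\sum_kkc_k. \tag{9}$$

*In particular, $\Gamma(w)\le\gamma$.*

*Proof:* Define
$$\mathbf p[n]:=\mathbf q[n]+\sum_km_k(\mathbf q[n]-\mathbf q[n-k]).$$
Applying both sides of (8) as filters to $\mu\mathbf q$ gives

$$\boldsymbol\lambda[n]+\sum_kc_k(\boldsymbol\lambda[n]-\boldsymbol\lambda[n-k])=\mu\mathbf p[n]-\mu\sum_ke_k(\mathbf q[n]-\mathbf q[n-k]). \tag{10}$$

We multiply (10) by $-\mathbf g[n]^T$, sum over $0\le n<N$, and bound each side.

For the right side, let
$$V[n]:=\tfrac12\|\mathbf q[n]\|^2+\tfrac12\sum_km_k\|\mathbf q[n]-\mathbf q[n-k]\|^2.$$
Since $m_{k+1}\le m_k$ and $\|\mathbf q[n+1]-\mathbf q[n]\|\le B$,

$$V[n+1]\le\tfrac12m_1B^2+\tfrac12\|\mathbf q[n+1]\|^2+\tfrac12\sum_km_k\|\mathbf q[n+1]-\mathbf q[n-k]\|^2.$$

The projection in (1) does not increase the distance to $\mathbf 0$ or to any $\mathbf q[n-k]$. We may thus replace $\mathbf q[n+1]$ on the right by $\mathbf q[n]+\mathbf g[n]$. Expanding the squares gives

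$$V[n+1]\le V[n]+\mathbf g[n]^T\mathbf p[n]+\tfrac12B^2\Big(1+m_1+\sum_km_k\Big).$$

Moreover, $V[0]=0$, $V[N]\ge0$, and $\|\mathbf q[n]-\mathbf q[n-k]\|\le kB$. The right side of (10) therefore contributes at most $N\gamma\mu B^2/2$.

For the left side, let $\mathbb E_n$ condition on the history before $\mathbf h[n]$ is revealed. For any $\boldsymbol\lambda'$ determined by that history,

$$\mathbb E_n\big[f[n]-\boldsymbol\lambda'^T\mathbf g[n]\big]\le D(\boldsymbol\lambda'), \tag{11}$$

with equality at $\boldsymbol\lambda'=\boldsymbol\lambda[n]$. Consequently,

$$\begin{aligned}\mathbb E_n\big[-\mathbf g[n]^T\boldsymbol\lambda[n]\big]&=D(\boldsymbol\lambda[n])-\mathbb E_nf[n],\\ \mathbb E_n\big[-\mathbf g[n]^T(\boldsymbol\lambda[n]-\boldsymbol\lambda[n-k])\big]&\ge D(\boldsymbol\lambda[n])-D(\boldsymbol\lambda[n-k]).\end{aligned}$$

The last difference telescopes to
$$\sum_{n=N-k}^{N-1}\big(D(\boldsymbol\lambda[n])-D(\mathbf 0)\big)\ge-kF.$$
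Combining the two sides proves (9). The bound on $\Gamma$ follows because $D(\boldsymbol\lambda[n])\ge P^*$. ∎

The choice $c=m=0$, $e_k=w_k$ gives $\gamma=1+2\ell$ for every window. If only $c_1=c$ is nonzero, then (8) is equivalent to

$$m_k-e_k=cw_{k-1}-(1+c)w_k\qquad(k\ge1). \tag{12}$$

The constant terms then agree automatically, since both sides of (8) equal 1 at $z=1$. That is, $1+\sum_k(m_k-e_k)=(1+c)w_0$.

*Proof of Proposition 4:* Appendices C and D verify the hypotheses of Lemma 1 for the listed windows, with values of $\gamma$ no larger than those stated. Let $\bar{\boldsymbol\lambda}_N:=N^{-1}\sum_{n=0}^{N-1}\mathbb E\boldsymbol\lambda[n]$. By (2), (9), and (A1),

$$\epsilon\|\bar{\boldsymbol\lambda}_N\|_1\le F+\gamma\mu B^2/2+o(1).$$

For every fixed $K$, (3) gives
$$(N+K)\|\bar{\boldsymbol\lambda}_{N+K}\|_1\ge\mu(w_0+\dots+w_K)N\|\bar{\mathbf q}_N\|_1.$$
Letting $N\to\infty$ and then $K\to\infty$ proves the first inequality in (7).

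The nonnegative sequence $\mathbb E\|\mathbf q[n]\|_1$ has bounded increments and bounded running averages, so it is $O(\sqrt n)$. Since $\ell<\infty$,

$$\mu\bar{\mathbf q}_N-\bar{\boldsymbol\lambda}_N=\frac\mu N\sum_kw_k\sum_{n=N-k}^{N-1}\mathbb E\mathbf q[n]\to\mathbf 0.$$

Apply (11) at a minimizer $\boldsymbol\lambda^*$ in (2), and use $\sum_{n<N}\mathbf g[n]\le\mathbf q[N]$. This gives $N^{-1}\sum_{n<N}\mathbb Ef[n]\le P^*+o(1)$. Now (9) and Jensen's inequality yield
$$D(\bar{\boldsymbol\lambda}_N)\le P^*+\gamma\mu B^2/2+o(1).$$
As $D$ is $B$-Lipschitz, the second inequality follows. ∎

## APPENDIX B
## A GENERAL LOWER BOUND

Let $T\ge2$. Call a $T$-periodic real sequence $(b_k)_{k\in\mathbb Z}$ *admissible* if $b_{-1-k}=-b_k$ and the sequence $R_k:=b_k-b_{k-1}$ has a nonnegative discrete Fourier transform (DFT). Then $R$ is even, $R_0=2b_0$, and both $b$ and $R$ sum to zero over a period.

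**Lemma 2:** *Let $b$ be admissible and put $a_k:=\sum_jw_jb_{k+j}$. If $a_k<a_0$ for $0<k<T$, then $\Gamma(w)\ge a_0/b_0$. For each $\mu>0$, this bound is approached by deterministic systems with $T$ queues and finitely many actions, in which the maximizer in (3) is unique along the trajectory.*

*Proof:* Scaling all rewards by $\mu$ reduces the claim to $\mu=1$. Since $a$ is nonconstant and sums to zero, $a_0>0$. Likewise $R\ne0$, so $b_0>0$. Put $\theta:=\min_{0<k<T}(a_0-a_k)>0$.

*Step 1: The cycle.* Let $\boldsymbol\xi_n\in\mathbb R^T$ be the columns, repeated periodically, of the positive semidefinite square root of the circulant matrix $(R_{n-j})$. Then $\boldsymbol\xi_n^T\boldsymbol\xi_j=R_{n-j}$. These vectors sum to zero over a period and are orthogonal to $\mathbf u:=\mathbf 1/\sqrt T$.

Let $\mathbf y_n$ be the periodic zero-sum solution of $\mathbf y_{n+1}-\mathbf y_n=\boldsymbol\xi_n$. As functions of $k$, both $-\boldsymbol\xi_j^T\mathbf y_{j-k}$ and $b_k$ have increments $R_k$ and zero sum. They are therefore equal, and

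$$-\boldsymbol\xi_j^T\sum_kw_k\mathbf y_{n-k}=a_{j-n}. \tag{13}$$

*Step 2: A path from empty queues to the cycle.* Fix $\kappa,\delta>0$, and let $S$ be a large integer. Constants in $O(\cdot)$ depend only on $w$ and $b$. Define

$$r_j:=\min\{[j]^+/S,\,1\},\qquad \kappa_j:=\kappa\Big(1-\frac j{2S}\Big)\mathbb 1_{\{0\le j<S\}}.$$

Action $j\ge0$ has increment $\kappa_j\mathbf u+r_j\boldsymbol\xi_j$. The rewards will be chosen so that action $n$ is used in slot $n$. Along that path, summation by parts gives

$$\mathbf q[n]=\Big(\sum_{j<n}\kappa_j\Big)\mathbf u+r_n\mathbf y_n-\frac1S\sum_{j=1}^{\min\{n,S\}}\mathbf y_j .$$

The last term is $O(1/S)$. For $n\ge1$, the coefficient of $\mathbf u$ is at least $\kappa Sr_n/2$, whereas the other terms are $O(r_n)$. For large $S$, the projection in (1) therefore never acts.

Put $t_n:=\mathbf u^T\boldsymbol\lambda[n]$ and $\sigma_{nj}:=-\boldsymbol\xi_j^T\boldsymbol\lambda[n]$. The sequence $t_n$ is nondecreasing, and $t_{n+1}-t_n\ge w_0\kappa/2$ for $0\le n<S$. Since $|r_n-r_{n-k}|\le k/S$ and $\ell<\infty$, (13) gives a constant $K$, independent of $S$, with

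$$|\sigma_{nj}-r_na_{j-n}|\le K/S\qquad\text{for all }n,j\ge0. \tag{14}$$

*Step 3: Rewards.* Set $p_j:=0$ for $j\ge S$, and
$$p_j:=p_{j+1}+(\kappa_j-\kappa_{j+1})\frac{t_j+t_{j+1}}2\qquad(0\le j<S).$$
Give action $j$ the reward $p_j-a_0r_j^2/2$. The actions with $j\ge S$ repeat with period $T$, so there are finitely many distinct actions.

The score of action $j$ in (3) at slot $n$ is $C_n(j)+G_n(j)$, where

$$C_n(j):=p_j-\kappa_jt_n,\qquad G_n(j):=r_j\sigma_{nj}-a_0r_j^2/2 .$$

For $j<S$,
$$C_n(j)-C_n(j+1)=(\kappa_j-\kappa_{j+1})\Big(\frac{t_j+t_{j+1}}2-t_n\Big).$$
This is positive if $j\ge n$ and negative if $j<n$. Its magnitude is at least $w_0\kappa^2/(8S)$. Hence

$$C_n(n)-C_n(j)\ge\frac{w_0\kappa^2}{8S}\qquad\text{if } j\ne n\text{ and }\min\{j,n\}<S. \tag{15}$$

Also, $C_n(j)=0$ for $j\ge S$. For $n<S$, we have $C_n(n)\ge C_n(S-1)\ge\kappa(t_S-t_n)/4$. Thus

$$C_n(n)\ge\frac{w_0\kappa^2}{8}[S-n]^+\qquad\text{for all }n\ge0. \tag{16}$$

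Next, completing squares and using (14),

$$G_n(n)\ge\frac{\sigma_{nn}^2}{2a_0}-O(S^{-2}),\qquad G_n(j)\le\frac{([\sigma_{nj}]^+)^2}{2a_0}.$$

There are three cases.

- If $j\equiv n \pmod T$, then $\sigma_{nj}=\sigma_{nn}$.
- If $j\not\equiv n$ and $\theta r_n>2K/S$, then $\sigma_{nj}<\sigma_{nn}$.
- Otherwise $r_n=O(1/S)$, so $\sigma_{nj}=O(1/S)$.

In every case, $G_n(j)\le G_n(n)+O(S^{-2})$. For large $S$, action $n$ therefore strictly beats every action covered by (15). If $j,n\ge S$, then either the two actions coincide, or action $n$ wins by at least $\theta-2K/S>0$.

*Step 4: A better action that is never used.* Add an action with zero increment and reward $a_0/2-\delta$. Note that $r_n^2\ge1-2[S-n]^+/S$. By (14) and (16), the score of action $n$ in slot $n$ is at least

$$\frac{a_0}2-\frac KS+\Big(\frac{w_0\kappa^2}8-\frac{a_0}S\Big)[S-n]^+ .$$

For large $S$, this exceeds $a_0/2-\delta$.

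To ensure (A2), also add an action with increment $-\kappa\mathbf u$. The prices along the path are bounded, so a low enough reward keeps it from being selected.

By induction, rule (3) follows the prescribed path and earns $-a_0/2$ per slot in the long run. The zero-increment action shows that $P^*\ge a_0/2-\delta$. All actions satisfy (A1) with $B^2=\kappa^2+2b_0$. Thus
$$\Gamma(w)\ge\frac{2(a_0-\delta)}{\kappa^2+2b_0}.$$
Letting $\kappa,\delta\to0$ proves the lemma. ∎

Each of these systems can be read as a downlink. Every queue receives $B$ units per slot, and each transmission mode has the nonnegative rate vector $B\mathbf 1-\mathbf g$ and the cost $-f$.

## APPENDIX C
## PROOFS OF PROPOSITIONS 1 AND 2

Let $J$ be a random lag with $\Pr(J=k)=w_k$. Let $b^0$ be the $T$-periodic sawtooth

$$b^0_k:=\frac12-\frac{k+1/2}{T},\qquad0\le k<T. \tag{17}$$

Its increments are $\mathbb 1_{\{T\mid k\}}-1/T$. Their DFT is 0 at frequency zero and 1 at all other frequencies, so $b^0$ is admissible.

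*Proof of Proposition 1:* Suppose first that (5) holds. Summing it over $k\ge1$ gives $\sum_ic_i=1/w_0-1$. Multiplying it by $k$ and summing gives
$$\ell=w_0\sum_iic_i+(1-w_0)\ell,$$
so $\sum_iic_i=\ell$. Therefore $1/W(z)=1+\sum_ic_i(1-z^i)$. Lemma 1 applies with $m=e=0$ and $\gamma=1$, which proves i).

For the lower bounds, let $w$ be any window. Fix $i\ge1$, put $\Sigma:=\sum_{k\le i}|v_k|$, and fix $0\le\tau\le w_0/(16\Sigma)$. For large $T$, define a $T$-periodic sequence $d$ by

$$d_k=v_{i-k},\qquad d_{-1-k}=-v_{i-k}\qquad(0\le k\le i),$$

with zeros elsewhere in the period. The increments of $d$ have absolute sum at most $4\Sigma$ over a period. Since $4\tau\Sigma<1$, the sequence $b:=b^0-\tau d$ is admissible.

Put $d'_k:=\sum_jw_jd_{k+j}$. For $0<k<T$,

$$a_k-a_0=-\frac kT+\Pr\big((J\bmod T)\ge T-k\big)-\tau(d'_k-d'_0). \tag{18}$$

We show that this is negative for all large $T$.

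*Case $k\le T/2$.* Because $\ell<\infty$, we have $\Pr(J\ge T/2-i-1)=o(1/T)$. Because $v$ is the convolution inverse of $w$,
$$d'_k=\mathbb 1_{\{k=i\}}+o(1/T)$$
uniformly for $0\le k\le T/2$. Hence (18) equals $-k/T-\tau\mathbb 1_{\{k=i\}}+o(1/T)$, which is negative.

*Case $k=T-s$ with $1\le s<T/2$.* The first two terms of (18) sum to at most $s/T-\Pr(J<s)$. If $s\le w_0T/2$, this is at most $-w_0/2$. Otherwise $\Pr(J<s)\ge3/4$ for large $T$, and it is at most $-1/4$. The last term has magnitude at most $2\tau\Sigma\le w_0/8$. So (18) is again negative.

Lemma 2 thus applies. As $T\to\infty$, we have $a_0\to1/2$ and $b_0\to1/2-\tau v_i>0$. Therefore

$$\Gamma(w)\ge\frac1{1-2\tau v_i}\ge1+2\tau v_i .$$

Taking $\tau=0$ gives $\Gamma(w)\ge1$. Taking $\tau=w_0/(16\Sigma)$ gives ii). ∎

*Proof of Proposition 2:* The upper bounds in i) and ii) equal $1+2\ell$.

For the lower bounds, let $\omega:=2\pi/T$ and $b_k:=\sin((k+\frac12)\omega)$. Its increments are $2\sin(\omega/2)\cos k\omega$, so it is admissible. Moreover,

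$$\sum_{j=0}^{s-1}b_{k+j}=\frac{\cos k\omega-\cos(k+s)\omega}{2\sin(\omega/2)}. \tag{19}$$

For the flat window, take $T=2L$ and $s=L$. Then $a_k=\cos(k\omega)/(L\sin(\omega/2))$, and Lemma 2 gives
$$\Gamma\ge\frac1{L\sin^2(\pi/2L)}\ge\frac{4L}{\pi^2}.$$

For the linear taper, take $T=L$ and sum (19) over $s=1,\dots,L$. Then $a_k=\cos(k\omega)/((L+1)\sin(\omega/2))$, and
$$\Gamma\ge\frac1{(L+1)\sin^2(\pi/L)}\ge\frac{L-1}{\pi^2}.$$

For iii), write $j=L-k$ and $Z=L(L+1)(L+2)/3$, so that $w_k=j(j+1)/Z$. Use (12) with $c=L-1$ and $e=0$. This gives
$$m_k=(j+1)(2c-j)/Z\qquad(1\le k\le L),$$
and $m_k=0$ for $k>L$. The expression is nonnegative and nondecreasing in $j\in\{0,\dots,L-1\}$, so $m$ is nonincreasing. Lemma 1 yields

$$\gamma=Lw_0+m_1=\frac{3L}{L+2}+\frac{3(L-1)}{(L+1)(L+2)}<3.\qquad∎$$

## APPENDIX D
## PROOF OF PROPOSITION 3

Note that $1\le\Phi\le L$.

### A. Upper Bound

Take $0<\alpha<1$ and an integer $0\le H\le L/2$. Put
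$$K:=L-H,\qquad c:=L/\alpha,\qquad s_j:=\sum_{i=0}^{j-1}(1+1/c)^i.$$
Define the nonincreasing window of length $L$

$$w_k:=\frac{s_{\min\{L-k,\,K\}}}{Z}\quad(0\le k\le L),\qquad Z:=Hs_K+\sum_{j=1}^Ks_j .$$

For $j\le K$, we have $j\le s_j\le je^{\alpha}$. Hence $Z\ge L^2/8$, and

$$\frac1{w_0}\ge H+\frac K2e^{-\alpha}\ge\frac L2\Big(1+\frac HL-\alpha\Big). \tag{20}$$

The right side of (12) equals $-w_0$ for $1\le k\le H$, equals $c/Z$ for $H<k\le L$, and vanishes afterward. We may thus take
$$m_k=\frac cZ\,\mathbb 1_{\{k\le L\}},\qquad e_k=\Big(\frac cZ+w_0\Big)\mathbb 1_{\{k\le H\}}.$$
Since $c/Z\le8/(\alpha L)$, Lemma 1 gives

$$\gamma\le1+\frac{16}\alpha+H(H+1)\Big(\frac8{\alpha L}+w_0\Big). \tag{21}$$

In the third regime of (6), choose $H=0$ and $\alpha=1-2/\min\{A,3\}$. Then (20) gives $Lw_0\le A$. Since $1/\alpha\le3\Phi$, (21) gives $\gamma\le49\Phi$.

In the first two regimes, put $\eta:=\Phi/L=\max\{2-A,L^{-1/2}\}$. If $\eta>1/6$, the flat window has $\gamma=L\le6\Phi$. Otherwise choose $\alpha=\eta$ and $H=\lceil2\eta L\rceil\le3\eta L\le L/2$. By (20),
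$$Lw_0\le\frac2{1+\eta}\le2-\eta\le A.$$
Using $1/\eta\le\eta L$ in (21), we obtain $\gamma\le1+16/\eta+180\eta L\le197\Phi$.

### B. Lower Bound

Let $w$ be nonincreasing, of length $L$, with $w_0\le A/L$. The test sequence is a smoothed sawtooth whose period is tuned to $w$.

For an integer $H\ge2$, define

$$\phi_k:=\frac{[H-|k|]^+}{H^2},\qquad \psi_t:=\sum_jw_j\phi_{t-j}.$$

The kernel $\phi$ has unit sum and a nonnegative Fourier transform. Also,

$$\psi_{-1}=\frac1{H^2}\sum_{i=1}^{H-1}\Pr(J<i)>0. \tag{22}$$

**Lemma 3:** *Suppose that $(L+2H)\psi_{-1}<1$, and let $T$ be the largest integer strictly below $1/\psi_{-1}$. Then $T\ge L+2H$ and*

$$\Gamma(w)\ge H\Big(1-\Pr(J<H)-\frac{2\ell+1}{T}\Big). \tag{23}$$

*Proof:* The bound on $T$ is immediate. For $j\ge0$, we have $\phi_{j+1}\le(1-1/H)\phi_j$. So $\psi_{-1}\le(1-1/H)\psi_0$, and
$$1/\psi_0\le(1-1/H)(T+1)<T.$$
Therefore

$$\psi_{-1}<1/T<\psi_0. \tag{24}$$

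The sequence $\psi$ is unimodal. Indeed, up to a shift, it arises from the unimodal sequence $w$ by two moving averages of length $H$. If $p$ is unimodal with mode $t_0$, the increments of its moving average are proportional to $p_t-p_{t-H}$. This difference is nonnegative for $t\le t_0$, nonincreasing on $[t_0,t_0+H]$, and nonpositive afterward. Each average thus preserves unimodality.

Take $b_k:=\sum_i\phi_ib^0_{k-i}$, with $b^0$ as in (17). This sequence is admissible, and $2b_0=1/H-1/T$. The support of $\psi$ lies in $[1-H,\,L+H-2]$, which fits within one period. Writing $\psi^{\rm per}$ for its periodization,

$$a_{-t}-a_{-t-1}=\psi^{\rm per}_t-1/T .$$

Let $t$ run from $0$ to $T-1$. By (24) and unimodality, these differences are first positive and then nonpositive, and the last one is negative. They sum to zero, so every proper nonempty partial sum is positive. Thus $a_k<a_0$ for $0<k<T$, and Lemma 2 gives $\Gamma(w)\ge2Ha_0$.

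Finally, for $0\le j<L$,

$$b_j=\frac12-\frac{j+1/2}T-\sum_{i>j}\phi_i\ \ge\ \frac12-\frac{j+1/2}T-\frac12\mathbb 1_{\{j<H\}}.$$

Averaging over $j$ with the weights $w_j$ proves (23). ∎

It remains to choose $H$. If $\Phi<2400$, the bound $\Gamma\ge1$ suffices. Assume then that $\Phi\ge2400$, which implies $L\ge2400$ and $A\le3$.

Put $\Delta:=1-(2\ell+1)/L$, which measures how far $w$ is from flat. The function $i\mapsto\Pr(J<i)-i/L$ is concave on $\{0,\dots,L\}$, vanishes at both ends, and has sum $L\Delta/2$. It dominates the tent function with the same peak, whose sum is $L/2$ times that peak. Hence

$$0\le\Pr(J<i)-i/L\le\Delta\qquad(0\le i\le L). \tag{25}$$

*Case $\Delta\le1/200$.* Take $H=\lceil L/20\rceil\le L/10$. By (22) and (25),
$$\psi_{-1}\le\frac1{2L}+\frac\Delta H\le\frac{0.6}L.$$
Lemma 3 applies, with $T\ge1.5L$. It gives

$$\Gamma(w)\ge H\Big(1-0.105-\frac23\Big)\ge\frac L{100}\ge\frac\Phi{100}.$$

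*Case $\Delta>1/200$.* Take $H=\lfloor\Phi/1200\rfloor\ge2$. Since $\Pr(J<i)\le Ai/L$, (22) gives

$$(L+2H)\psi_{-1}\le\frac A2\Big(1-\frac1H\Big)\Big(1+\frac{2H}L\Big)\le\exp\Big(\frac{A-2}2+\frac{2H}L-\frac1H\Big).$$

The exponent is negative. In the first regime of (6), this holds because $2H/L\le(2-A)/600$. In the other two regimes, $A-2\le1/\Phi$ and $\Phi^2\le L$, so
$$\frac{A-2}2+\frac{2H}L\le\frac1\Phi<\frac1H.$$

Lemma 3 therefore applies. Using $T\ge L$ and $\Pr(J<H)\le3H/L\le1/400$,

$$\Gamma(w)\ge H\Big(\Delta-\frac1{400}\Big)\ge\frac H{400}\ge\frac{\Phi}{960\,000}\ge10^{-6}\,\Phi.\qquad∎$$
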